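# Short proofs for the Yamashita–Fukushima merit function for semidefinite complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima introduced a merit function for the semidefinite complementarity problem (SDCP). They showed that it gives a global error bound when the underlying mapping is strongly monotone, and that it has bounded level sets when the problem is monotone and strictly feasible. In either case, their derivative-free descent method converges globally if the mapping is continuously differentiable. We give short proofs of these theorems using only elementary linear algebra and calculus. The proofs include the properties of the squared Fischer–Burmeister function that the original paper quotes from Tseng. In the convergence theorem, our argument needs only local Lipschitz continuity in place of continuous differentiability, and it shows that the merit value at iteration $k$ is $O(k^{-1/4})$.

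**Key Words:** Semidefinite complementarity problem, Fischer–Burmeister function, error bound, bounded level sets, derivative-free descent method.

## 1. Introduction

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with inner product $\langle x,y\rangle:=\mathrm{tr}[xy]$, and let $\mathcal K$ be its cone of positive semidefinite matrices. Given $F:\mathcal S\to\mathcal S$, the semidefinite complementarity problem asks for $x$ such that

$$[\mathrm{SDCP}]\qquad x\in\mathcal K,\quad F(x)\in\mathcal K,\quad \langle x,F(x)\rangle=0 .$$

One approach is to minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Tseng [11] carried several such functions over from the nonlinear complementarity problem (NCP), among them the squared Fischer–Burmeister function

$$\phi(a,b):=\tfrac12\big\|(a^2+b^2)^{1/2}-a-b\big\|^2 .$$

Building on this and on work for the NCP by Luo and Tseng [7] and Kanzow et al. [5], Yamashita and Fukushima [12] proposed

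$$f(x):=\Phi(x,F(x)),\qquad \Phi(a,b):=\tfrac14\max\{0,\langle a,b\rangle\}^4+\phi(a,b). \tag{1}$$

Their main results concern the level sets of $f$, an error bound, and a descent method.

The proofs in [12] have three ingredients. The first is Tseng's analysis of $\phi$, which uses the inverse of a Lyapunov operator on a subspace depending on $(a,b)$. The second is a chain of three lemmas on the growth of $\phi$, based on an eigenvalue perturbation theorem and on convergent subsequences of orthogonal matrices. The third is a subsequence argument, following Jiang [4], that needs $\nabla\phi$ to be continuous. This continuity is not proved in [12]. It was established later by Sun and Sun [10], and Sim, Sun and Ralph [9] deduced from Tseng's formula that $\nabla\phi$ is Lipschitz continuous. See [6] and [2] for related results on Jordan algebras and second-order cones.

In this paper we replace the three ingredients as follows.

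1. Squaring $c=(a^2+b^2)^{1/2}$ gives an exact expansion of $\phi$ with a uniformly quadratic remainder. The calculation is the same for singular and nonsingular $c$.
2. Adding the residual $c-a-b$ to $a$ and to $b$ moves both into $\mathcal K$. This observation replaces the three growth lemmas, and one estimate then gives both the error bound and the bounded level sets.
3. The inequality $\Phi^2\le(\|a\|^2+\|b\|^2)\langle\nabla_a\Phi,\nabla_b\Phi\rangle$ shows that stationary points solve a monotone SDCP, and it bounds the steplength from below. The convergence proof therefore needs neither subsequences nor continuity of a gradient.

Several elements are borrowed. The matrix $g$ of Section 2, the formula for $\nabla\phi$ and inequality (8) are due to Tseng [11]. Lemma 2.1(a) contains a standard case of the monotonicity of the matrix square root, and Lemma 2.1(c) is a crude form of the Araki–Yamagami inequality [1]; see also [10]. The conclusion of Lemma 2.2 also follows from [9, 11]. Lemma 4.1(b) merges two monotonicity calculations of [12]. All of these are proved below. Locally Lipschitz monotone mappings were treated for the NCP by Fischer [3], and Pan and Chen [8] obtained a linear rate for a related method on second-order cones under strong monotonicity. We have not found inequality (7) or the rate in Theorem 5.1 in the literature.

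Section 2 contains the matrix calculations. Section 3 treats zeros and stationary points of $f$, Section 4 the level sets and the error bound, and Section 5 the descent method. Section 6 contains some remarks. Each theorem carries the number of the theorem in [12] that it contains.

## 2. Basic properties

In this section we expand $\phi$ to first order and prove the inequality for $\Phi$ announced above.

We use the Euclidean norm for vectors, the Frobenius norm for matrices, and $\|z\|^2:=\|a\|^2+\|b\|^2$ for $z=(a,b)\in\mathcal S\times\mathcal S$. We write $[x]_+$ for the projection of $x$ onto $\mathcal K$, and $x\circ y:=xy+yx$. For $g,x,y\in\mathcal S$, the following facts are standard:

- $\langle g\circ x,y\rangle=\langle g,x\circ y\rangle$.
- If $x,y\in\mathcal K$, then $\langle x,y\rangle\ge0$, with equality only if $xy=0$.
- $x=[x]_+-[-x]_+$, and $\|[-x]_+\|$ is the distance from $x$ to $\mathcal K$.

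With $z=(a,b)$ we associate the matrices

$$c:=(a^2+b^2)^{1/2},\qquad r:=c-a-b,\qquad u:=c-a=b+r,\qquad v:=c-b=a+r .$$

Thus $\phi(z)=\frac12\|r\|^2$ and $\|c\|=\|z\|$. For a second point $z'$, primes denote the corresponding matrices, and we put $\delta a:=a'-a$, $\delta c:=c'-c$, and so on.

**Lemma 2.1.**

**(a)** *$u,v\in\mathcal K$ and $u\circ v=r^2$.*

**(b)** *There is $g\in\mathcal S$ with $g\circ c=r$ and $\|g\|\le 2n$.*

**(c)** *$\|\delta c\|\le 2n\|z'-z\|$.*

**Proof.** All three parts use the identity

$$\|aw\|^2+\|bw\|^2=\|cw\|^2\qquad(w\in\Re^n). \tag{2}$$

(a) Let $uw=\nu w$ with $\|w\|=1$. Then $aw=cw-\nu w$, so (2) gives $0\le\|bw\|^2=2\nu\,w^Tcw-\nu^2$. This excludes $\nu<0$. Hence $u\in\mathcal K$, and likewise $v\in\mathcal K$. Since $c^2=a^2+b^2$, both $u\circ v$ and $r^2$ expand to $2c^2-c\circ(a+b)+a\circ b$.

(b) Work in an orthonormal eigenbasis $w_1,\dots,w_n$ of $c$, with eigenvalues $\lambda_i\ge0$. By (2), $\|rw_i\|\le3\lambda_i$. As $r$ is symmetric, $|r_{ij}|\le3\min\{\lambda_i,\lambda_j\}$. Put $g_{ij}:=r_{ij}/(\lambda_i+\lambda_j)$, with $0/0:=0$. Then $g\circ c=r$ and $|g_{ij}|\le 3/2$.

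(c) Let $w,w'$ be unit eigenvectors of $c,c'$ with eigenvalues $\lambda,\lambda'$. Then $w'^T\delta c\,w=(\lambda'-\lambda)w'^Tw$, so

$$(\lambda+\lambda')\,w'^T\delta c\,w=w'^T(c'^2-c^2)w=w'^T(a'\,\delta a+\delta a\,a+b'\,\delta b+\delta b\,b)w .$$

By (2), the right side has absolute value at most $(\lambda+\lambda')(\|\delta a\|+\|\delta b\|)$. Hence $|w'^T\delta c\,w|\le2\|z'-z\|$; if $\lambda=\lambda'=0$, the left side of this bound is zero. Sum the squares as $w$ and $w'$ run through orthonormal eigenbases of $c$ and $c'$. □

Next we differentiate $\phi$. No derivative of the square root is needed.

**Lemma 2.2.** *The function $\phi$ is differentiable, with $\nabla_a\phi=-g\circ u$ and $\nabla_b\phi=-g\circ v$. There is a constant $C_n$, depending only on $n$, such that*

$$|\phi(z')-\phi(z)-\langle\nabla\phi(z),z'-z\rangle|\le C_n\|z'-z\|^2\quad\text{for all } z,z'. \tag{3}$$

**Proof.** Put $e:=(\delta a)^2+(\delta b)^2-(\delta c)^2$. Expanding $(c+\delta c)^2=(a+\delta a)^2+(b+\delta b)^2$ gives $c\circ\delta c=a\circ\delta a+b\circ\delta b+e$, that is,

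$$c\circ\delta r=-u\circ\delta a-v\circ\delta b+e .$$

Now $\phi(z')-\phi(z)=\langle r,\delta r\rangle+\frac12\|\delta r\|^2$ and $\langle r,\delta r\rangle=\langle g,c\circ\delta r\rangle$. Therefore

$$\phi(z')-\phi(z)=-\langle g\circ u,\delta a\rangle-\langle g\circ v,\delta b\rangle+\langle g,e\rangle+\tfrac12\|\delta r\|^2. \tag{4}$$

By Lemma 2.1(b) and (c), the last two terms together are at most $C_n\|z'-z\|^2$ in absolute value. □

The first term of $\Phi$ is twice continuously differentiable. So $\Phi$ is differentiable and, with $s:=\max\{0,\langle a,b\rangle\}$,

$$\nabla_a\Phi=s^3b-g\circ u,\qquad \nabla_b\Phi=s^3a-g\circ v . \tag{5}$$

On each bounded set $B\subset\mathcal S\times\mathcal S$, the gradient $\nabla\Phi$ is bounded by Lemma 2.1(b), and (3) gives a constant $C_B$ with

$$\Phi(z')\le\Phi(z)+\langle\nabla\Phi(z),z'-z\rangle+C_B\|z'-z\|^2\qquad(z,z'\in B). \tag{6}$$

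The next lemma is the key to Sections 3 and 5.

**Lemma 2.3.** *For every $z\in\mathcal S\times\mathcal S$,*

$$\Phi(z)^2\le\|z\|^2\,\langle\nabla_a\Phi(z),\nabla_b\Phi(z)\rangle. \tag{7}$$

**Proof.** By Lemma 2.1(a), we have $gug\in\mathcal K$, $v\in\mathcal K$ and

$$\langle\nabla_a\phi,\nabla_b\phi\rangle=\langle g\circ u,g\circ v\rangle=2\langle gug,v\rangle+\mathrm{tr}[g^2(u\circ v)]\ge\|rg\|^2. \tag{8}$$

Also, $\phi=\frac12\langle r,g\circ c\rangle=\mathrm{tr}[rgc]\le\|rg\|\,\|z\|$. Since $\phi$ is positively homogeneous of degree two, Euler's identity gives $\langle a,\nabla_a\phi\rangle+\langle b,\nabla_b\phi\rangle=2\phi$. Hence, by (5) and (8),

$$\langle\nabla_a\Phi,\nabla_b\Phi\rangle\ge s^7+2s^3\phi+\|rg\|^2 .$$

Multiply by $\|z\|^2$ and use $\|z\|^2\ge s$. The right side becomes at least $s^8+2s^4\phi+\phi^2=(s^4+\phi)^2\ge\Phi^2$. □

## 3. Equivalent unconstrained minimization

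In this section we identify the zeros of $f$ and, for differentiable monotone $F$, its stationary points. From now on $z=(a,b)=(x,F(x))$.

The mapping $F$ is *monotone* if $\langle x-y,F(x)-F(y)\rangle\ge\mu\|x-y\|^2$ holds for all $x,y\in\mathcal S$ with $\mu=0$. It is *strongly monotone with modulus $\mu$* if this holds with $\mu>0$. We write $\nabla F(x)$ for the adjoint of the derivative of $F$ at $x$.

**Theorem 3.1.** *We have $f\ge0$, and the zeros of $f$ are exactly the solutions of the SDCP.*

**Proof.** Clearly $f\ge0$. If $f(x)=0$, then $r=0$ and $\langle a,b\rangle\le0$. So $a=v$ and $b=u$ lie in $\mathcal K$, and $\langle a,b\rangle=0$. Conversely, at a solution $ab=ba=0$. Thus $(a+b)^2=c^2$ with $a+b\in\mathcal K$, which gives $r=0$ and $f(x)=0$. □

**Theorem 3.2.** *Let $F$ be differentiable. Then $f$ is differentiable, with*

$$\nabla f(x)=\nabla_a\Phi(z)+\nabla F(x)\nabla_b\Phi(z).$$

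*If $F$ is also monotone, every stationary point of $f$ solves the SDCP.*

**Proof.** The formula is the chain rule. If $F$ is monotone, then $\langle y,\nabla F(x)y\rangle=\lim_{t\downarrow0}t^{-1}\langle y,F(x+ty)-F(x)\rangle\ge0$ for all $y$. Taking $y=\nabla_b\Phi(z)$ and using (7), we obtain

$$f(x)^2\le\|z\|^2\langle\nabla f(x),\nabla_b\Phi(z)\rangle .$$

So $\nabla f(x)=0$ forces $f(x)=0$. □

## 4. Error bound and bounded level sets

In this section we derive both properties from one comparison of $x$ with a feasible point. Put

$$\rho(x):=\max\{0,\langle x,F(x)\rangle\}+\|[-x]_+\|+\|[-F(x)]_+\|,\qquad \mathcal L(\gamma):=\{x\in\mathcal S\mid f(x)\le\gamma\}.$$

**Lemma 4.1.** *Let $x\in\mathcal S$.*

**(a)** *$\rho(x)\le3\big(f(x)^{1/4}+f(x)^{1/2}\big)$.*

**(b)** *If $y\in\mathcal K$ and $M:=\max\{1,\|y\|,\|F(y)\|\}$, then*

$$\langle x-y,F(x)-F(y)\rangle+\langle[x]_+,F(y)\rangle\le\langle y,F(y)\rangle+M\rho(x). \tag{9}$$

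**Proof.** (a) The first term of $\rho(x)$ is at most $(4f(x))^{1/4}$. The other two are the distances from $x$ and $F(x)$ to $\mathcal K$. Since $x+r=v$ and $F(x)+r=u$ lie in $\mathcal K$, each is at most $\|r\|\le(2f(x))^{1/2}$.

(b) The left side of (9) equals

$$\langle y,F(y)\rangle+\langle x,F(x)\rangle+\langle[-x]_+,F(y)\rangle-\langle y,F(x)\rangle .$$

As $y\in\mathcal K$, we have $-\langle y,F(x)\rangle\le\langle y,[-F(x)]_+\rangle$. Now apply the Cauchy–Schwarz inequality. □

The SDCP is *strictly feasible* if $\hat x$ and $F(\hat x)$ are both positive definite for some $\hat x$. The next theorem also contains Corollaries 4.1 and 4.2 of [12].

**Theorem 4.1.** *Assume that either*

**(i)** *$F$ is monotone and the SDCP is strictly feasible, or*

**(ii)** *$F$ is strongly monotone.*

*Then $\mathcal L(\gamma)$ is bounded for every $\gamma\ge0$. If $F$ is also differentiable, each of these sets is nonempty, and so the solution set $\mathcal L(0)$ is nonempty and bounded.*

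**Proof.** By Lemma 4.1(a), $\rho$ is bounded on $\mathcal L(\gamma)$. In case (i), let $\lambda>0$ be the least eigenvalue of $F(\hat x)$. Then

$$\langle[x]_+,F(\hat x)\rangle\ge\lambda\,\mathrm{tr}\big[[x]_+\big]\ge\lambda\|[x]_+\|\ge\lambda(\|x\|-\rho(x)).$$

So (9) with $y=\hat x$ gives

$$\lambda\|x\|\le\langle\hat x,F(\hat x)\rangle+(M+\lambda)\rho(x).$$

In case (ii), $\mu\|x\|^2\le\langle x,F(x)-F(0)\rangle\le\rho(x)+\|F(0)\|\,\|x\|$. In both cases $\mathcal L(\gamma)$ is bounded.

If $F$ is differentiable, then $f$ is continuous and has bounded level sets, so it has a global minimizer. By Theorem 3.2, this point lies in $\mathcal L(0)$. □

Choosing $y$ in (9) to be a solution gives the error bound.

**Theorem 4.2.** *Let $F$ be strongly monotone with modulus $\mu$, and let $x^*$ solve the SDCP. Then $x^*$ is the only solution. With $\tau:=\mu/\max\{1,\|x^*\|,\|F(x^*)\|\}$,*

$$\tau\|x-x^*\|^2\le\rho(x)\le3\big(f(x)^{1/4}+f(x)^{1/2}\big)\quad\text{for all }x\in\mathcal S .$$

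**Proof.** Take $y=x^*$ in (9). The left side is at least $\mu\|x-x^*\|^2$, and the right side equals $M\rho(x)$. The second inequality is Lemma 4.1(a). Uniqueness follows because $\rho$ vanishes at every solution. □

As in [12], this theorem presupposes a solution and imposes no continuity on $F$. When $F$ is differentiable, Theorem 4.1 supplies the solution.

## 5. Descent method

In this section we prove that the method of [12] converges. Its search direction is

$$d(x):=-\nabla_b\Phi(x,F(x))=-\max\{0,\langle x,F(x)\rangle\}^3x-\nabla_b\phi(x,F(x)).$$

As in the convergence theorem of [12], the stopping tolerance is zero.

**Algorithm 5.1** [12]

**(S0)** Fix $x^0\in\mathcal S$, $\sigma\in(0,1/2)$ and $\beta\in(0,1)$. Put $k:=0$.

**(S1)** Terminate if $f(x^k)=0$.

**(S2)** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $f(x^k+t\,d(x^k))\le(1-\sigma t^2)f(x^k)$.

**(S3)** Put $x^{k+1}:=x^k+t_kd(x^k)$, increase $k$ by one, and return to (S1).

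**Theorem 5.1.** *Let $F$ be locally Lipschitz continuous (for example, continuously differentiable), and assume (i) or (ii) of Theorem 4.1. Then Algorithm 5.1 is well defined. Either it terminates at a solution, or it generates a bounded sequence with $f(x^k)=O(k^{-1/4})$. In the latter case accumulation points exist, and all of them solve the SDCP.*

**Proof.** We may assume $\gamma:=f(x^0)>0$. By Theorem 4.1, $\mathcal L(\gamma)$ is bounded. As $F$ is Lipschitz continuous on bounded sets, $\|z\|\le R$ on $\mathcal L(\gamma)$ for some $R>0$. By (5) and Lemma 2.1(b), $d$ is bounded there too.

Let $x\in\mathcal L(\gamma)$ with $f(x)>0$, and let $t\in(0,1]$. The points $x_t:=x+t\,d(x)$ lie in a fixed bounded set, so $\|(x_t,F(x_t))-z\|=O(t)$ uniformly in $x$. Hence (6) gives a constant $C$, independent of $x$ and $t$, such that

$$\begin{aligned}
f(x_t)&\le f(x)-t\langle\nabla_a\Phi(z),\nabla_b\Phi(z)\rangle-\langle d(x),F(x_t)-F(x)\rangle+Ct^2\\
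&\le f(x)-t\,f(x)^2/R^2+Ct^2 .
\end{aligned}$$

The second line uses (7) and the monotonicity of $F$.

Choose $\eta>0$ with $\eta R^2(C+\sigma\gamma)\le1$ and $\eta\gamma^2\le1$. For $0<t\le\eta f(x)^2$, we obtain

$$f(x_t)\le f(x)-\sigma\gamma t^2\le(1-\sigma t^2)f(x).$$

Write $f_k:=f(x^k)$. By induction, the iterates stay in $\mathcal L(\gamma)$, and (S2) ends with $t_k\ge\beta\eta f_k^2$. With $\theta:=\sigma\beta^2\eta^2$, this gives $f_{k+1}\le(1-\theta f_k^4)f_k$. If the algorithm never terminates, then

$$f_{k+1}^{-4}\ge f_k^{-4}(1-\theta f_k^4)^{-4}\ge f_k^{-4}+4\theta ,$$

so $f_k\le(4\theta k)^{-1/4}$ for $k\ge1$. Since $f$ is continuous, Theorem 3.1 completes the proof. □

## 6. Concluding remarks

We have proved Theorems 3.1, 3.2, 4.1, 4.2 and 5.1 of [12] under the original hypotheses or weaker ones. We have not considered its Theorem 3.3, a variant of Theorem 3.2 under a $P_0$-type condition that is stated there without proof. We do not claim that our constants or the exponent $1/4$ are sharp.

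Continuity of $\nabla\phi$ was never used, but the theorem of Sim, Sun and Ralph [9] follows at once from (3). Put $E(z,h):=\phi(z+h)-\phi(z)-\langle\nabla\phi(z),h\rangle$. Then

$$\langle\nabla\phi(z+h)-\nabla\phi(z),h'\rangle=E(z,h+h')-E(z,h)-E(z+h,h').$$

Maximizing over $\|h'\|=\|h\|$ gives $\|\nabla\phi(z+h)-\nabla\phi(z)\|\le6C_n\|h\|$.
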